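# THE VALUE OF PRIOR KNOWLEDGE IN BAYESIAN ADAPTIVE CONTROL OF MARKOV PROCESSES

Claude

*Autonomous unpublished manuscript*

*Abstract.* This paper asks how much is lost in Bayesian adaptive control by optimizing for the wrong prior. We consider Markov chains that can be sampled and returned to their initial state at finite mean cost. If the ratio of the two priors is a positive $C^\alpha$ function, $\alpha>2$, of the sampled probabilities, the loss is bounded uniformly in the horizon and the discount factor. This can fail for every $\alpha<2$. In particular, a Gittins index rule is within a constant of optimal for Bernoulli bandits with dependent arms and a positive smooth prior density. For bounded costs, a smooth cut-off of the prior is worth at most a logarithm of the horizon, which is sharp. Under further regularity, the dynamic programming equation for the time-averaged cost is shown to have a solution on the space of posteriors. Both bounds extend to stabilizable multidimensional diffusions with unit diffusion matrix, bounded cost and bounded, smoothly parametrized drift.

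2020 *Mathematics Subject Classification*: 93E35, 62C10, 90C40.
*Key words and phrases*: Bayesian adaptive control, prior sensitivity, time-averaged cost, Gittins index, Bernoulli factory.

**I. Introduction.** In Bayesian adaptive control the unknown parameter of a controlled Markov process is given a prior law. For the time-averaged cost the choice of this law hardly matters. Self-tuning schemes attain the cost that would be optimal for a known parameter, under an identifiability condition in [18] and without one in [13], [5]. What the prior can affect is the total cost paid while the parameter is being learnt.

Borkar and Mundra [5] make two observations on this point. One is that a well chosen prior ought to improve the transient. The other is that the usual device of adding the posterior to the state [22] looks useless for the time-averaged cost: the posterior converges instead of recurring, so dynamic programming would describe only the limit. Two questions arise. How large can the benefit of the right prior be? Is there a dynamic programming equation that says something before the limit is reached? We answer the first and use the answer to treat the second.

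The excess of the total cost over that of a controller who knows the parameter, the "regret", is understood to first order in a number of cases. At a fixed parameter it typically grows like $\log T$ in the horizon $T$ for bandits [15] and for chains with finitely many control laws [1], [9]. Averaged over a continuous prior it is of order $(\log T)^2$ for bandits, and Lai [14] attained the leading term by rules that ignore the prior. The error terms in these results are allowed to diverge. Optimality up to a bounded term is known in sequential testing, where only the time to stop sampling is controlled [17].

For discounted bandits with independent arms, the Gittins index rule is exactly optimal [8]. For dependent arms the optimal strategy is regarded as computationally out of reach [7]. Studies of wrong priors have mostly concerned Thompson sampling [16], [21]. The general bound in [21] is of order $T^2$ times the total variation distance between the priors.

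Our main result (Theorem 4.1) is that smooth prior knowledge has bounded value. Suppose that the system can be sampled and returned to its initial state at finite mean cost. Let $\pi^*$ be optimal for a prior $\mu_0$ and a given horizon or discount factor. Let $\mu$ have a density with respect to $\mu_0$ that is a positive $C^\alpha$ function, $\alpha>2$, of the sampled probabilities. Then the cost of $\pi^*$ under $\mu$ exceeds the least possible by at most a constant, which depends on neither the horizon nor the discount factor. Over such priors the optimal cost is therefore a linear functional of the prior plus a bounded remainder, however fast the regret grows. The identifiability condition of [18] is not needed.

The proof lets a controller with prior $\mu_0$ manufacture the knowledge contained in $\mu$. From a random number of observations he produces a coin whose probability of heads is exactly proportional to $d\mu/d\mu_0$ at the true parameter. On seeing heads he may act as if his prior were $\mu$. The comparison of experiments by simulation is due to Blackwell [4], and the exact simulation of one coin from another is the "Bernoulli factory" of [11], [19], [10]. A related idea, aligning two Gaussian priors by a few observations, appears for Thompson sampling in [3].

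The paper is organized as follows. Section II gives the hypotheses for chains and Section III constructs the coins. Section IV proves the main bound and applies it to dependent arms. It also proves a logarithmic bound for priors that are smoothly cut off. Section V shows that the exponent 2 and the logarithm are sharp. Section VI solves the dynamic programming equation, for bounded costs and smooth transition probabilities. Section VII treats diffusions with unit diffusion matrix, where in general no exact return to the initial state is possible.

We end with some limitations. The strategy $\pi^*$ depends on the horizon or discount factor, and apart from discounted bandits we offer no efficient way to compute it. The constants grow with the dimension. The case $\alpha=2$ and the case of a state-dependent diffusion matrix remain open.

**II. Control problem in the discrete case.** Let $X_n$, $n\ge0$, be a controlled Markov chain on a finite or countable set $S=\{1,2,\ldots\}$, with $X_0=1$. The controls $u_n$ lie in a compact metric space $D$ and the unknown parameter $\theta$ in a compact set $A\subset\mathbb R^m$. The transition probabilities $p(i,j,u,\theta)$ and the running cost $k(i,u,\theta)\ge0$ are measurable. The controller observes only the states and his own controls. We use the following terminology.

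(1) CS: A *control strategy* $\pi$ chooses $u_n$ as a measurable function of $X_0,u_0,\ldots,X_n$ and of an independent random seed.

(2) $w$: A *weight sequence* satisfies $1\ge w_0\ge w_1\ge\cdots\ge0$. The horizon $T$ corresponds to $w_n=I\{n<T\}$ and the discount factor $\gamma$ to $w_n=\gamma^n$. In these cases the subscript $w$ is replaced by $T$ or $\gamma$.

(3) $J_w$, $V_w$: For a finite measure $\mu$ on $A$, put
$$J_w(\pi,\theta)=\sum_n w_nE^\pi_\theta k(X_n,u_n,\theta),\quad J_w(\pi,\mu)=\int J_w(\pi,\theta)\,\mu(d\theta),\quad V_w(\mu)=\inf_\pi J_w(\pi,\mu).$$
The function $V_w$ is concave and positively homogeneous, hence superadditive. A CS $\pi$ is *$\varepsilon$-Bayes* for $\mu$ if $J_w(\pi,\mu)\le V_w(\mu)+\varepsilon<\infty$.

(4) $C^\alpha$: For $2<\alpha\le3$, this is the space of functions on a cube or closed ball with
$$\|G\|_\alpha=\max_{|\nu|\le2}\|\partial^\nu G\|_\infty+\max_{|\nu|=2}\sup_{x\ne y}\frac{|\partial^\nu G(x)-\partial^\nu G(y)|}{|x-y|_1^{\alpha-2}}<\infty .$$
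Thus $C^3$ here means that the second derivatives are Lipschitz. We write $C^\alpha_+$ for the open cone of strictly positive functions in $C^\alpha([0,1]^d)$.

Fix a reference prior $\mu_0$ on $A$. Our basic hypothesis is the following.

ASSUMPTION A1. There is a CS with an a.s. finite stopping time $\tau$, together called a *round*, such that:

(i) $X_\tau=1$ a.s. for every $\theta$;

(ii) the observations up to $\tau$ determine a vector in $\{0,1\}^d$ whose coordinates under $\theta$ are independent, with means $q(\theta)=(q_1(\theta),\ldots,q_d(\theta))$;

(iii) $\kappa=\int E_\theta\big[\sum_{n<\tau}k(X_n,u_n,\theta)\big]\,\mu_0(d\theta)<\infty$.

Any state with the same transition probabilities and costs as state 1 may replace it in (i). For a function $F$ on $[0,1]^d$, we write $F\mu_0$ for the measure $F(q(\theta))\,\mu_0(d\theta)$.

Suppose, for example, that $k$ is bounded and each state has finitely many successors. Suppose also that the chain can be steered from 1 to any $i$ and from any $i$ to 1, without knowing $\theta$, in mean time bounded in $\theta$. Then any finite list of transition probabilities can serve as $q$. For each $p(i,j,u,\theta)$ on the list, go to $i$, apply $u$, record whether the next state is $j$, and return.

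The following standard fact shows that, for a smooth parametrization without redundancy, every smooth function of $\theta$ is a smooth function of such a $q$. Let $B$ be a closed ball containing $A$ in its interior.

LEMMA 2.1. *Let $\mathcal Q$ be a family of three times continuously differentiable functions on $B$, with values in $[0,1]$ on $A$. Suppose that they separate the points of $A$ and that their gradients span $\mathbb R^m$ at each point of $A$. Then there are $q_1,\ldots,q_d\in\mathcal Q$ and a $C^3$ map $\Phi:[0,1]^d\to B$ with $\Phi(q(\theta))=\theta$ on $A$.*

Proof. By compactness, finitely many members have spanning gradients on $A$. These separate all sufficiently close pairs of points, and finitely many more separate the remaining pairs. The resulting $q$ embeds a neighbourhood of $A$. Patch its local left inverses by a partition of unity, and compose with a smooth map $\mathbb R^m\to B$ that is the identity on $A$. ∎

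A positive $f\in C^\alpha(B)$ then equals $F\circ q$ on $A$, where $F=f\circ\Phi\in C^\alpha_+$ and $\|F\|_\alpha\le C\|f\|_\alpha$. The hypothesis says only that different parameters give different models, also to first order. It does not ask that any particular control should tell them apart.

**III. Simulation of prior knowledge.** In this section $q\in[0,1]^d$ is arbitrary. Say that $G:[0,1]^d\to[0,1]$ can be *simulated in $n$ rounds* if there is a procedure of the following kind. It draws a random seed and performs a number of rounds determined by the seed, with mean at most $n$. It then announces heads or tails, and the probability of heads is $G(q)$ for every $q$.

If each $G_j$ can be simulated in $n_j$ rounds, then $G_1G_2$ can be simulated in $n_1+n_2$ rounds. If also $c_j\ge0$ and $\sum c_j\le1$, then $\sum c_jG_j$ can be simulated in $\sum c_jn_j$ rounds.

For $d=1$, a finite mean number of tosses for $C^\alpha$ functions follows from [10]. We need several variables and control of the constants, so we give a direct proof. Let $B_nG(q)=EG(\hat q)$ be the Bernstein polynomial of $G$, where $\hat q$ is the average of the outcomes of $n$ rounds.

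LEMMA 3.1. *For $n\ge2$ and some $C_0=C_0(d)\ge1$,*
$$\|B_nG\|_\alpha\le\|G\|_\alpha,\qquad \|G-B_nG\|_\infty\le \frac{C_0}{n}\,\|G\|_\infty^{1-2/\alpha}\|G\|_\alpha^{2/\alpha}.$$

Proof. The first bound is classical (cf. [6]). For $|\nu|\le2$, differentiation gives
$$\partial^\nu B_nG(q)=c_{n,\nu}\,E\,\partial^\nu G((Y+U)/n),\qquad 0\le c_{n,\nu}\le1 .$$
Here $Y_i$ is binomial with parameters $n-\nu_i$ and $q_i$, and $U_i$ is a sum of $\nu_i$ uniform variables on $[0,1]$, all independent. The binomials for $q$ and $q'$ can be coupled so that $E|Y-Y'|_1\le n|q-q'|_1$. Jensen's inequality now gives the first bound.

By Taylor's formula, $\|G-B_nG\|_\infty\le d^2\max_{|\nu|=2}\|\partial^\nu G\|_\infty/n$. Comparison with a second difference of step $h\le1/4$ gives
$$|\partial^\nu G|\le4h^{-2}\|G\|_\infty+h^{\alpha-2}2^{\alpha-2}\|G\|_\alpha,\qquad|\nu|=2.$$
Take $h=\frac14(\|G\|_\infty/\|G\|_\alpha)^{1/\alpha}$. ∎

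LEMMA 3.2. *Let $0<\eta\le G\le1-\eta$ and $\|G\|_\alpha\le M$, where $M\ge1$ and $2<\alpha\le3$. Then $G$ can be simulated in $CM^{2/\alpha}/\eta$ rounds, with $C=C(d,\alpha)$.*

Proof. Since $\alpha>2$, we can choose $\rho\in(0,1/2]$ with $\rho(2/\rho)^{2/\alpha}<1$. Put
$$n_j=\big\lceil C_0(2^j\rho^{-j}M)^{2/\alpha}/(\eta\rho)\big\rceil,\qquad R_0=G,\qquad R_{j+1}=R_j-B_{n_j}R_j .$$
By Lemma 3.1, $\|R_j\|_\alpha\le2^jM$, and $\|R_j\|_\infty\le\rho^j$ implies $\|R_{j+1}\|_\infty\le\eta\rho^{j+1}$. Hence $\|R_j\|_\infty\le\eta\rho^j$ for $j\ge1$, and $G=\sum_{j\ge0}B_{n_j}R_j$.

We sample one term of the tail of this series at random, as in [20]. Draw $j\ge1$ with probability $(1-\rho)\rho^{j-1}$. Let $\hat q$ and $\hat q'$ be the averages of $n_0$ and $n_j$ rounds. Announce heads with probability
$$G(\hat q)+\frac{R_j(\hat q')}{(1-\rho)\rho^{j-1}} .$$
The second term has modulus at most $\eta$, so this number lies in $[0,1]$. Its mean is $G(q)$. The mean number of rounds is $n_0+\sum_{j\ge1}(1-\rho)\rho^{j-1}n_j\le CM^{2/\alpha}/\eta$. ∎

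A nonzero function that vanishes on an open set cannot be simulated at all. The next lemma shows that it can be simulated cheaply once a small constant is added.

LEMMA 3.3. *Let $\varphi\in C^3([0,1]^d)$, $\varphi\le1$, and $F=(\varphi_+)^3$. For $0<\delta\le1/2$, the function $(F+\delta)/37$ can be simulated in $C\log(1/\delta)$ rounds, where $C$ depends only on $d$ and $\varphi$.*

Proof. Write $\ell=\log(1/\delta)$. Call a round *blurred* if each coordinate of its outcome is replaced, independently with probability $1/2$, by a fair coin. The means become $1/4+q_i/2$.

For $j\ge1$, test $j$ uses $n_j=\lceil b4^j(j+\ell)\rceil$ fresh blurred rounds, with $b\ge1$ to be chosen. It forms the unbiased estimate of $q$, projects it on the cube to get $\hat q_j$, and *fires* if $\varphi(\hat q_j)>2^{-j}$. By Hoeffding's inequality, for some $c=c(\varphi)>0$,
$$P\big(|\varphi(\hat q_j)-\varphi(q)|\ge2^{-j-1}\big)\le2d\,e^{-cb(j+\ell)} .$$

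Let $t_j(q)$ be the probability that test $j$ is the first to fire. It is simulated in $N_j=n_1+\cdots+n_j\le Cb4^j(j+\ell)$ rounds. Where $\varphi>0$ we have $\sum_jt_j=1$, so $F=\sum_jt_jF$ everywhere.

If $2^j\varphi(q)\le1/2$, test $j$ is unlikely to fire. If $2^j\varphi(q)\ge4$, then $j\ge2$ and test $j-1$ is unlikely to stay silent. Therefore
$$t_j\le2d\,e^{-cb(j-1+\ell)}\quad\text{outside }O_j=\{1/2<2^j\varphi<4\}. \tag{3.1}$$
Also, $t_j$ is a nonnegative combination of products with $N_j$ factors for each coordinate. Each factor is $1/4+q_i/2$ or $3/4-q_i/2$, and so is at least $1/4$. Hence
$$|\partial^\nu t_j|\le(2N_j)^{|\nu|}\,t_j . \tag{3.2}$$

Take a smooth $\chi:\mathbb R\to[1/4,5]$ with bounded derivatives and $\chi(s)=s$ on $[1/2,4]$. Put
$$G_j=\chi(2^j\varphi)^3/250,\qquad F_j=250\cdot8^{-j}G_j .$$
Then $F_j=F$ on $O_j$ and $\|F-F_j\|_3\le C$. Moreover $1/16000\le G_j\le1/2$ and $\|G_j\|_3\le C8^j$. By Lemma 3.2, $G_j$ can be simulated in $C4^j$ rounds.

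Let $R=\sum_jt_j(F-F_j)$. Its $j$th term vanishes on the open set $O_j$. By (3.1), (3.2) and Leibniz's rule,
$$\|R\|_3\le C\sum_{j\ge1}b^3\,64^j(j+\ell)^3e^{-cb(j-1+\ell)} .$$
For large $b$ this is at most $\delta/2$, simultaneously for all $\ell\ge\log2$. Fix such a $b$. Then $H=(\delta+R)/(2\delta)$ lies in $[1/4,3/4]$ and $\|H\|_3\le1$, so $H$ can be simulated in $C$ rounds. Finally,
$$F+\delta=250\sum_{j\ge1}8^{-j}\,t_jG_j+2\delta H .$$
The coefficients add up to less than 37. The mean number of rounds is at most $C+C\sum_j8^{-j}4^j(j+\ell)\le C'\ell$. ∎

**IV. Near-optimality of the Bayes strategy.** Throughout this section A1 holds, $w$ is any weight sequence, and $\pi^*$ is $\varepsilon$-Bayes for $\mu_0$ and $w$.

LEMMA 4.1. *If $G$ can be simulated in $n$ rounds, then*
$$V_w(\mu_0)\le n\kappa+V_w(G\mu_0)+V_w((1-G)\mu_0). \tag{4.1}$$
*Consequently,*
$$J_w(\pi^*,G\mu_0)\le V_w(G\mu_0)+n\kappa+\varepsilon . \tag{4.2}$$

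Proof. Take any two strategies $\pi,\pi'$. First run the simulation, whose cost averaged over $\mu_0$ is at most $n\kappa$. The chain is then in state 1. Forget the past, and follow $\pi$ after heads and $\pi'$ after tails.

Under each $\theta$, heads has probability $G(q(\theta))$ and the chain starts afresh. The delay does not increase the subsequent cost, because $k\ge0$ and $w$ is nonincreasing. So the total is at most
$$n\kappa+J_w(\pi,G\mu_0)+J_w(\pi',(1-G)\mu_0).$$
This gives (4.1). Next, (4.1) implies
$$J_w(\pi^*,\mu_0)-\varepsilon\le n\kappa+V_w(G\mu_0)+J_w(\pi^*,(1-G)\mu_0).$$
Subtract the last term, which is finite. ∎

THEOREM 4.1. *Let $2<\alpha\le3$. There is $C=C(d,\alpha)$ such that for every $F\in C_+^\alpha$ and every $w$,*
$$J_w(\pi^*,F\mu_0)-V_w(F\mu_0)\le C\kappa\,\frac{\|F\|_\alpha^2}{\min F}+2\|F\|_\infty\,\varepsilon . \tag{4.3}$$
*If $\|F-1\|_\alpha\le1/2$, then*
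$$J_w(\pi^*,F\mu_0)-V_w(F\mu_0)\le C\kappa\,\|F-1\|_\alpha+2\varepsilon . \tag{4.4}$$

Proof. Apply Lemma 3.2 to $G=F/(2\|F\|_\infty)$, with $\eta=\min F/(2\|F\|_\infty)$ and $M=\|F\|_\alpha/\|F\|_\infty$. It can be simulated in $C\|F\|_\alpha/\min F$ rounds. Multiplying (4.2) by $2\|F\|_\infty$ gives (4.3).

For (4.4), let $t=\|F-1\|_\alpha>0$ and $G=\frac12+(F-1)/(4t)$. Then $1/4\le G\le3/4$ and $\|G\|_\alpha\le1$, so $G$ can be simulated in $C$ rounds. Since $F=(1-2t)+4tG$, (4.2) gives
$$J_w(\pi^*,F\mu_0)\le(1-2t)V_w(\mu_0)+4tV_w(G\mu_0)+4tC\kappa+(1+2t)\varepsilon .$$
By superadditivity the first two terms add up to at most $V_w(F\mu_0)$. ∎

COROLLARY 4.1. *Consider $d$ Bernoulli arms whose success probabilities have a joint prior density $F\in C^\alpha_+$, $2<\alpha\le3$. Let $\pi_\gamma$ be the Gittins index rule computed for independent uniform priors. For every $\gamma<1$, its expected total discounted reward under $F$ is within $C(d,\alpha)\|F\|_\alpha^2/\min F$ of the maximum over all strategies.*

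Proof. Let the state record the last outcome and put $k(i,u,\theta)=1-\theta_u$. The two states have the same transition probabilities and costs. A round pulls each arm once, so $q(\theta)=\theta$ and $\kappa\le d$. By Gittins's theorem [8], the index rule is optimal for independent arms under geometric discounting. Thus $\pi_\gamma$ is 0-Bayes for the uniform $\mu_0$, and (4.3) applies. ∎

We now allow the second prior to exclude an open set.

THEOREM 4.2. *Let $F=(\varphi_+)^3$ with $\varphi\in C^3([0,1]^d)$. There is $C=C(d,\varphi)$ such that for every $w$ and every CS $\pi$,*
$$J_w(\pi^*,F\mu_0)\le J_w(\pi,F\mu_0)+C\big[1+\varepsilon+\kappa\log(2+\Delta)\big], \tag{4.5}$$
*where $\Delta=(J_w(\pi,\mu_0)-J_w(\pi^*,\mu_0))_+$ is assumed finite. In particular, if $k\le K$ and $\sum_nw_n\le T$, then*
$$J_w(\pi^*,F\mu_0)-V_w(F\mu_0)\le C\big[1+\varepsilon+\kappa\log(2+KT)\big]. \tag{4.6}$$

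Proof. By scaling, assume $\varphi\le1$. Lemma 3.3 and (4.2) give
$$J_w(\pi^*,(F+\delta)\mu_0)\le J_w(\pi,(F+\delta)\mu_0)+37\big(C\kappa\log(1/\delta)+\varepsilon\big).$$
The terms containing $\delta\mu_0$ differ by at most $\delta\Delta$. Take $\delta=1/(2+\Delta)$. For (4.6), note that $\Delta\le KT$ for every $\pi$. ∎

Some remarks are in order.

Remark 1. Inequality (4.5) is an efficiency statement. Think of $F$ as a window on a small set of parameters. A strategy that gains a large amount $x$ over $\pi^*$ in the window must lose at least $e^{cx}$ under $\mu_0$. In particular, suppose that strategies $\pi_T$ have $\mu_0$-averaged regret $T^{o(1)}$. Then in no such window can they improve on the Bayes strategies by more than $o(\log T)$. This is efficiency in the spirit of [15], [1], [9], in an averaged form. It holds for continuous parameter and control spaces, and no lower bound has to be computed.

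Remark 2. The functions $q_i$ and $1-q_i$ are simulated in one round. So the loss stays bounded when the $F$ of Theorem 4.1 is multiplied by any product of such factors. Corollary 4.1 thus extends, with a different constant, to products of beta densities with integer parameters and their positive smooth perturbations.

Remark 3. The loss need not tend to zero. If the controls affect only the cost, Bayes strategies are myopic, and a wrong prior can lose a fixed amount at the first step.

**V. Sharpness of the bounds.** In both examples $S=\{1,2\}$, and the next state is 2 with a probability $P(u,\theta)$ that does not depend on the present state.

THEOREM 5.1. *Let $1<\alpha<2$, $A=[1/4,3/4]$, and let $\mu_0$ be uniform. There is a two-state chain with bounded cost that satisfies* A1 *with $q(\theta)=\theta$ and has the following properties.*

(a) *Its transition probabilities lie in $[1/4,3/4]$, are continuous in $u$, and have five uniformly bounded derivatives in $\theta$.*

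(b) *There are priors $\mu_\pm=(1\pm f)\mu_0$, with $|f|\le1/2$ and $f'$ Hölder of exponent $\alpha-1$, and horizons $T_l\to\infty$, such that for every CS $\pi$ and every $l\ge2$,*
$$\max_\pm\big[J_{T_l}(\pi,\mu_\pm)-V_{T_l}(\mu_\pm)\big]\ge T_l^{(2-\alpha)/9}.$$

Proof. Take a nonzero smooth $\zeta$ supported in $[0,1]$ with $0\le\zeta\le1/2$, and put
$$\psi(x)=\zeta(x-1)-2\zeta(x-3)+\zeta(x-5).$$
Since $\int\psi=\int x\psi=0$, it is the second derivative of a function supported in $[1,6]$.

Let $I_l\subset A$, $l\ge1$, be disjoint closed intervals of length $7\cdot2^{-l-4}$. Let $r_l\le2^{-l-4}$ be powers of $1/2$, decreasing rapidly, with $r_{l+1}^6\le r_l^8$. Tile $I_l$ by intervals $[a,a+7r_l]$ and let $g_l(\theta)=\psi((\theta-a)/r_l)$ on each tile, with $g_l=0$ off $I_l$. Then $g_l=G_l''$, where $G_l$ is supported inside $I_l$ and $|G_l|\le Cr_l^2$. Also $\int g_l\,d\mu_0=0$ and $\int g_l^2\,d\mu_0=c|I_l|$. Put
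$$f=\tfrac12\sum_lr_l^\alpha g_l,\qquad s_l=c_0r_l^6,\qquad T_l=r_l^{-8},$$
where $c_0\le1/4$ is chosen below. By scaling and disjointness of the supports, $f$ has the stated regularity.

The controls are $0$, $\pm1/l$ for $l\ge1$, and an isolated control called the *probe*. The probe has $P=\theta$ and cost $3/2$. The others have cost $1-P$, where
$$P(0,\theta)=1/2,\qquad P(\pm1/l,\theta)=1/2\pm s_lg_l(\theta).$$
A round is one probe, and (a) is clear.

Fix $l\ge2$ and $T=T_l$. For a given CS, let $N$ be the number of probes before time $T$. Let $v_j(\theta)$ be the expected number of uses of $1/j$ minus that of $-1/j$. Then
$$J_T(\pi,\theta)=T/2+E_\theta N-\sum_js_jg_j(\theta)v_j(\theta). \tag{5.1}$$
The terms with $j<l$ add up to at most $TM(\theta)$, where $M=\sum_{j<l}s_j|g_j|$. Those with $j>l$ add up to at most $Ts_{l+1}\le1$.

To treat $j=l$, let $\theta\in I_l$ and let $L=\prod_np_n$ be the likelihood of the $T$ transitions. Put $a_n=p_n'/p_n$ and $b_n=p_n''/p_n$. Both are martingale differences, and
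$$L''/L=\Big(\sum a_n\Big)^2-\sum a_n^2+\sum b_n .$$
For a probe, $|a_n|\le4$ and $b_n=0$. For the controls $\pm1/l$, we have $|a_n|\le Cs_l/r_l$ and $|b_n|\le Cs_l/r_l^2$. For all other controls both vanish. Hence
$$E_\theta|L''/L|\le32E_\theta N+CTs_l^2r_l^{-2}+CT^{1/2}s_lr_l^{-2}\le C(E_\theta N+1),$$
and so $|v_l''|\le CT(E_\theta N+1)$ on $I_l$. Integrating by parts twice and using $s_lTr_l^2=c_0$,
$$s_l\int g_lv_l\,d\mu_0=s_l\int G_lv_l''\,d\mu_0\le Cc_0\int(E_\theta N+1)\,d\mu_0 .$$
Here $C$ depends only on $\zeta$. Choose $c_0$ with $Cc_0\le1$. Then (5.1) gives
$$V_T(\mu_0)\ge T/2-T\int M\,d\mu_0-2 . \tag{5.2}$$

Next consider $\mu_\pm$. The function $g_j$ is carried by finitely many intervals of length $r_j$, on each of which it does not change sign. These intervals for $j<l$, together with $I_l$, are at mutual distance at least $r_{l-1}$.

Probe $n=\lceil2r_{l-1}^{-2}\log T\rceil$ times and select the interval nearest to the empirical mean. If $\theta$ lies in one of the intervals, that one is selected except with probability $2/T$. If the selected interval belongs to $g_j$, $j<l$, use thereafter $1/j$ with the sign of $g_j$ there. If it is $I_l$, use $1/l$ under $\mu_+$ and $-1/l$ under $\mu_-$. If $\theta$ lies in none of the intervals, all these controls cost $1/2$.

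Since $\pm\int g_l\,d\mu_\pm=\frac c2|I_l|r_l^\alpha$, we obtain
$$V_T(\mu_\pm)\le T/2-T\int M\,d\mu_\pm-\tfrac12cc_0|I_l|r_l^{\alpha-2}+Cn .$$
Average over the sign and compare with (5.2). For every $\pi$, the average of the two losses in (b) is at least
$$V_T(\mu_0)-\tfrac12\big(V_T(\mu_+)+V_T(\mu_-)\big)\ge\tfrac12cc_0|I_l|r_l^{\alpha-2}-Cr_{l-1}^{-2}\log T_l .$$
If $r_l$ is small enough given $r_{l-1}$, this exceeds $r_l^{-8(2-\alpha)/9}=T_l^{(2-\alpha)/9}$. ∎

In particular, however the Bayes strategies for $\mu_0$ are chosen, their loss is unbounded under one of these two priors.

THEOREM 5.2. *Let $A=[0,1]$, $D=\{0,1\}$, $P(0,\theta)=1/2$, $P(1,\theta)=\theta$ and $k=1-P$. Let $\mu_0$ be uniform and let $\mu$ be any prior on $[1/8,3/8]$. For some $c>0$ and all large $T$, every 1-Bayes strategy $\pi^*$ for $\mu_0$ has $J_T(\pi^*,\mu)-V_T(\mu)\ge c\log T$.*

Proof. This is the change of measure argument of [15]. Using control 1 for $\lceil T^{2/3}\rceil$ steps and then the empirically better control gives regret $O(T^{2/3})$. Hence $\pi^*$ has regret $O(T^{2/3})$ at some $\theta_1\in[3/4,7/8]$. If $N$ counts the uses of control 1, then $P_{\theta_1}(N\le T/2)\le CT^{-1/3}$.

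Let $\theta\in[1/8,3/8]$. If $P_\theta(N\le T/2)<1/2$, then $E_\theta N\ge T/4$. Otherwise the relative entropy of $P_\theta$ with respect to $P_{\theta_1}$ is at least $\frac16\log T-C$, and it is at most $CE_\theta N$. In either case $E_\theta N\ge c\log T$. Under $\mu$ it is optimal never to use control 1, and each use loses at least $1/8$. ∎

Taking $\mu$ of the form $(\varphi_+)^3\mu_0$ shows that the order of (4.6) cannot be improved.

**VI. Dynamic programming for the time-averaged cost.** We now return to the second question of the Introduction. Fix $2<\alpha\le3$.

ASSUMPTION A2. (i) $k$ is bounded, and is continuous in $u$ uniformly in $\theta$.

(ii) For each $i$ there is a finite set $R_i$ with $p(i,j,\cdot,\cdot)=0$ for $j\notin R_i$. For $j\in R_i$ we have $p(i,j,u,\theta)=P_{iju}(q(\theta))$, where $u\mapsto P_{iju}$ is continuous from $D$ to $C^\alpha_+$.

(iii) For each $i$ there are strategies leading from 1 to $i$ and from $i$ to 1 in mean time bounded in $\theta$.

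Let $\mathcal P$ be the set of probability measures $F\mu_0$ with $F\in C_+^\alpha$. For $\mu\in\mathcal P$, put $\bar p(i,j,u,\mu)=\int p(i,j,u,\theta)\,\mu(d\theta)$, and let $\mu^{iju}$ be the posterior after this transition. By (ii), $\mu^{iju}\in\mathcal P$. Write $V_\gamma(i,\mu)$ for the optimal discounted cost from state $i$.

THEOREM 6.1. *Under* A1 *and* A2 *there are a bounded function $g$ on $A$ and a finite function $h$ on $S\times\mathcal P$, concave in its second argument, such that*
$$h(i,\mu)+\int g\,d\mu=\min_{u\in D}\Big[\int k(i,u,\theta)\,\mu(d\theta)+\sum_{j\in R_i}\bar p(i,j,u,\mu)\,h(j,\mu^{iju})\Big]. \tag{6.1}$$
*Along some ultrafilter on which $\gamma\to1$, we have $(1-\gamma)V_\gamma(i,\mu)\to\int g\,d\mu$. Along it, the extra discounted cost of using $u$ first tends to the excess of the bracket in* (6.1) *over its minimum.*

*Suppose in addition that for some CS $\bar\pi$ and all $\theta$, both $(1-\gamma)J_\gamma(\bar\pi,\theta)$ and $(1-\gamma)\inf_\pi J_\gamma(\pi,\theta)$ tend to $\beta(\theta)$. Then $g=\beta$ $\mu_0$-a.e.*

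Proof. Let $\pi_\gamma$ be 1-Bayes for $\mu_0$, and put $a_\gamma(\theta)=J_\gamma(\pi_\gamma,\theta)$. For $F\in C^\alpha_+$ define
$$h_\gamma(i,F)=V_\gamma(i,F\mu_0)-\int a_\gamma\,d(F\mu_0).$$
By Theorem 4.1, $h_\gamma(1,\cdot)$ is locally bounded on $C_+^\alpha$, uniformly in $\gamma$. By A2(iii) so is each $h_\gamma(i,\cdot)$. These functions are concave, so they are locally Lipschitz, uniformly in $\gamma$.

Conditioning on the first transition gives
$$V_\gamma(i,F\mu_0)=\inf_u\Big[\int k(i,u,\cdot)\,d(F\mu_0)+\gamma\sum_{j\in R_i}V_\gamma(j,P_{iju}F\mu_0)\Big].$$
Since $\sum_jP_{iju}(q(\theta))=1$, this can be written as
$$h_\gamma(i,F)+(1-\gamma)\int a_\gamma\,d(F\mu_0)=\inf_u\Big[\int k(i,u,\cdot)\,d(F\mu_0)+\gamma\sum_{j\in R_i}h_\gamma(j,P_{iju}F)\Big]. \tag{6.2}$$

Along an ultrafilter, $h_\gamma$ converges pointwise to some $h$, and $(1-\gamma)a_\gamma$ converges weak* in $L^\infty(\mu_0)$ to some $g$. The sets $\{P_{iju}F:u\in D\}$ are compact in $C_+^\alpha$. Hence the bracket in (6.2) converges uniformly in $u$ to a continuous function. The limit $h$ depends on $F$ only through $F\mu_0$ and is positively homogeneous. This proves (6.1) and the two limit statements.

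Under the last hypothesis, $\liminf(1-\gamma)a_\gamma\ge\beta$ pointwise, while $\limsup\int(1-\gamma)a_\gamma\,d\mu_0\le\int\beta\,d\mu_0$. These functions are uniformly bounded, so they converge to $\beta$ in $L^1(\mu_0)$. ∎

Remark 4. The last hypothesis is the expected-cost form of what self-tuning schemes provide. The usual vanishing discount argument subtracts a constant from $V_\gamma$, which fails when $\beta$ is not constant. Here we subtract a linear functional of the posterior, which is a martingale along the trajectory. Theorem 4.1 says that this removes all the divergent terms.

Equation (6.1) thus ranks the controls at every transient posterior. We do not claim that its minimizer is optimal for the time-averaged cost. Limits of discount optimal rules can explore too much, as Kelly's analysis of Bernoulli bandits shows [12].

**VII. Extensions to continuous time.** Consider the controlled diffusion
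$$dX(t)=b(X(t),u(t),\theta)\,dt+dW(t),\qquad X(0)=0,$$
in $\mathbb R^r$, with $A$, $B$ and $D$ as in Section II. We assume that

(i) $b:\mathbb R^r\times D\times B\to\mathbb R^r$ is continuous, and infinitely differentiable in $\theta$; it and each of its $\theta$-derivatives are bounded, and Lipschitz in $x$ uniformly in $(u,\theta)$;

(ii) the running cost $k(x,u,\theta)$ is measurable, lies in $[0,1]$, and is uniformly continuous in $x$, uniformly in $(u,\theta)$;

(iii) for some measurable $v:\mathbb R^r\to D$ and $c>0$, we have $\langle x,b(x,v(x),\theta)\rangle\le-c|x|$ for all large $|x|$ and all $\theta\in A$;

(iv) the functions $\theta\mapsto b_i(x,u,\theta)$ separate the points of $A$, and their gradients span $\mathbb R^m$ at each point of $A$.

A CS is a progressively measurable functional of the path and an independent seed. The law of $X$ is given by Girsanov's theorem. Fix a nonincreasing integrable $w:[0,\infty)\to[0,1]$. Define $J(\pi,z,\mu)$ and $V(z,\mu)$ as before, with integrals in place of sums and initial point $z$. No constant below depends on $w$ or on the prior.

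For a prior $\mu$, let $E_\mu=\int E_\theta\,\mu(d\theta)$ and let $\mu_t$ be the posterior. For any CS and a.s. finite stopping time $\tau$,
$$V(z,\mu)\le E_\mu\tau+E_\mu V(X(\tau),\mu_\tau),\qquad J(\pi,z,\mu)\ge E_\mu V(X(1),\mu_1)-1 . \tag{7.1}$$
These are the two halves of the dynamic programming principle, combined with $0\le k\le1$ and the monotonicity of $w$. No selection problem arises. For fixed $w$, the cost of a strategy, written as a functional of the increments, is continuous in $z$ and (in total variation) in $\mu$, uniformly over strategies. So countably many continuations suffice. By concavity we also have $E_\mu V(y,\mu_\tau)\le V(y,\mu)$ for every fixed $y$.

Consider the functions $\theta\mapsto P_\theta(E)$, where a constant control is used from 0 and $E$ is an event of the path on $[0,1]$. They satisfy the hypotheses of Lemma 2.1. Indeed, a Wiener path visits any open set with positive probability. So by (iv) it suffices to use the events on which one likelihood exceeds another, or a directional derivative of the likelihood is positive. Fix $q_1,\ldots,q_d$ and $\Phi$ as in that lemma.

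For $r\ge2$ the process does not return to 0, so the proof of Lemma 4.1 fails. We shall return only to within a distance $\delta$, and then bound the resulting error in terms of itself.

LEMMA 7.1. *There is $\lambda>0$ such that for each $\delta\in(0,1]$ the following holds with some $C_\delta\ge1$. Under the control $v$, the mean times to reach the $\delta$-ball about $z$ from 0, and the $\delta$-ball about 0 from $z$, are at most $C_\delta e^{\lambda|z|}$, for all $z$ and $\theta\in A$.*

Proof. By (iii) and Itô's formula for $|x|$, a fixed large ball about 0 is reached from $y$ in mean time at most $C(1+|y|)$. Start in this ball and let $t=1+|z|$. The Wiener probability of being within $\delta$ of $z$ at time $t$ is at least $c\delta^re^{-Ct}$. By Girsanov's theorem and the Cauchy–Schwarz inequality, the probability under $\theta$ is at least $c\delta^{2r}e^{-C't}$. Each attempt, including the return to the large ball, takes mean time at most $Ct$. Repeat until success. ∎

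Define
$$\omega=\sup\big\{e^{-\lambda|z|}\,[V(y,\mu)-V(z,\mu)]:\ |y-z|\le\delta,\ \mu\text{ a prior on }A\big\},\qquad\Lambda=C_\delta+\omega .$$
Then $0\le\omega\le\int w<\infty$. Constants written $C$ or $C_1$ do not depend on $\delta$.

LEMMA 7.2. *For every prior $\mu$,*
$$|V(z,\mu)-V(0,\mu)|\le\Lambda e^{\lambda|z|}. \tag{7.2}$$
*If $G$ can be simulated in $n$ rounds, then*
$$V(0,\mu)\le C\Lambda n+V(0,G\mu)+V(0,(1-G)\mu). \tag{7.3}$$

Proof. Apply (7.1) with the hitting times of Lemma 7.1. Replace the endpoint by the centre of the ball, which costs at most $\omega e^{\lambda|z|}$, and use concavity. This gives (7.2).

Next run the unit time experiment that defines $q_i$. By (7.1), (7.2), and concavity conditionally on the event and on its complement,
$$V(0,\mu)\le1+\Lambda E_\mu e^{\lambda|X(1)|}+E_\mu V(0,\mu_1)\le C\Lambda+V(0,q_i\mu)+V(0,(1-q_i)\mu).$$
By homogeneity this holds for every finite measure $\mu$, with $C\Lambda\mu(A)$ in place of $C\Lambda$. Iterating,
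$$V(0,\mu)\le C\Lambda dN+\sum_oV(0,\ell_o\mu).$$
Here $o$ runs over the possible outcomes of $N$ rounds and $\ell_o(\theta)$ is the probability of $o$. For a fixed seed, group the outcomes into heads and tails by superadditivity. Then average over the seed, using concavity. ∎

LEMMA 7.3. $\omega\le3+C_1\delta\Lambda$.

Proof. Fix a prior $\mu$. Let $a(\theta)$ be the cost of a 1-Bayes strategy from 0. For positive $f\in C^3(B)$ put
$$h(x,f)=V(x,f\mu)-\int fa\,d\mu,\qquad N(f)=\|f\|_3+1/\min f .$$
Inequality (7.3) is (4.1) with $\kappa=C\Lambda$, and Theorem 4.1 used nothing else. Applying that theorem to $f\circ\Phi$, and then (7.2), we get
$$|h(x,f)|\le C\Lambda e^{\lambda|x|}N(f)^3 . \tag{7.4}$$

Let $|y-z|\le\delta$ and let $\pi$ be 1-Bayes from $z$. We use a coupling by change of measure, as in [2]. Start from $y$, and on $[0,1]$ feed $\pi$ with the path
$$Y(t)=X(t)+(z-y)(1-t).$$
This path starts at $z$ and ends at $X(1)$. Its drift is $b(Y(t)-(z-y)(1-t),u(t),\theta)-(z-y)$.

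Let $\tilde L(\theta)$ be the density of its law with respect to Wiener measure from $z$. Let $L(\theta)$ be the corresponding density for the process controlled by $\pi$ from $z$. Write $E$ for expectation over Wiener measure and the seed. By (7.1),
$$V(y,\mu)\le1+EV(Y(1),\tilde L\mu),\qquad V(z,\mu)\ge EV(Y(1),L\mu)-2 .$$
Since $EL(\theta)=E\tilde L(\theta)=1$, the terms containing $a$ cancel, and
$$V(y,\mu)-V(z,\mu)\le3+E\big[h(Y(1),\tilde L)-h(Y(1),L)\big]. \tag{7.5}$$

Put $\eta=2\|\tilde L/L-1\|_3$. Where $\eta>0$, let $f=L-(\tilde L-L)/\eta$. Then $L/2\le f\le3L/2$, $N(f)\le CN(L)$ and $(1+\eta)L=\tilde L+\eta f$. Since $h$ is superadditive and homogeneous, (7.4) gives
$$h(Y(1),\tilde L)-h(Y(1),L)\le\eta\,[h(Y(1),L)-h(Y(1),f)]\le C\eta\Lambda e^{\lambda|Y(1)|}N(L)^3 .$$
Where $\eta=0$ the left side vanishes.

By (i), the two drifts are bounded together with each of their $\theta$-derivatives, and the corresponding derivatives differ by at most $C\delta$. Take versions of the stochastic integrals that are smooth in $\theta$. Each $\theta$-derivative of $L$ and of $1/L$ then has moments of every order, bounded uniformly in $\theta$, $z$ and $\pi$. Likewise $\tilde L/L-1$ and each of its derivatives have $L^p$ norm at most $C_p\delta$. Sobolev's inequality on $B$ turns these bounds into
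$$EN(L)^9\le C,\qquad E\eta^3\le C\delta^3 .$$
Also $Ee^{3\lambda|Y(1)|}\le Ce^{3\lambda|z|}$. By Hölder's inequality, the right side of (7.5) is at most $3+C_1\delta\Lambda e^{\lambda|z|}$. ∎

THEOREM 7.1. *Under* (i)–(iv) *there is $\kappa<\infty$, depending only on the model, such that Theorems* 4.1 *and* 4.2 *hold for the diffusion, for every prior $\mu_0$ on $A$ and every nonincreasing integrable $w:[0,\infty)\to[0,1]$. In particular, let $f\in C^\alpha(B)$ be positive, with $\alpha>2$. Then the loss under $f\mu_0$ of a 1-Bayes strategy for $\mu_0$ is bounded uniformly in $w$.*

Proof. We may assume $C_1\ge1$. Take $\delta=1/(2C_1)$. Since $\omega$ is finite, Lemma 7.3 gives $\omega\le6+C_\delta$. Thus $\Lambda$ is bounded independently of $w$, and (7.3) is (4.1) with a fixed $\kappa$. The proofs in Section IV now apply unchanged. For the last claim take $F=f\circ\Phi$. ∎
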